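\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[An Explicit Example for the $\Gamma$-regularization Estimate]{An Explicit Example for the $\Gamma$-regularization Estimate of Lachand-Robert and Peletier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier proved that a compactly supported Lipschitz perturbation $u+th$ of a strictly convex function $u$ lies within $o(t)$ of its $\Gamma$-regularization, and Liu proved that this rate cannot be improved. We give a simpler proof of Liu's theorem, in which $u$ is obtained from the prescribed rate by a single explicit integral.
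\end{abstract}

\maketitle

\section{Introduction}

Lachand-Robert and Peletier \cite{lrp} considered the problem of minimizing
\begin{equation}\label{functional}
\int_\Omega f(\nabla u)\,dx
\end{equation}
among convex functions $u$ on a planar domain $\Omega$ that take values in a fixed bounded interval. When the Hessian of $f$ has a negative eigenvalue everywhere, they showed, under additional technical hypotheses, that there is no nonempty open set on which a minimizer is strictly convex.

The motivating case of \eqref{functional} is Newton's problem of least resistance, where $\Omega$ is a disk and $f(p)=1/(1+|p|^2)$. There their result recovers the theorem of Brock, Ferone and Kawohl \cite{bfk} that minimizers are not radial.

A variation $u+th$ of a convex function need not be convex, so in \cite{lrp} it is corrected by the following operation.

\begin{definition}
Let $w$ be a bounded function on a bounded open set $\Omega\subset\R^2$. Its \textbf{$\Gamma$-regularization} is
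\[
w^{**}(x)=\sup\{\ell(x):\ \ell\text{ is affine and }\ell\le w\text{ on }\Omega\}.
\]
In particular, $w^{**}$ is convex and $w^{**}\le w$ on $\Omega$.
\end{definition}

For strictly convex $u$ and compactly supported Lipschitz $h$, the correction $(u+th)-(u+th)^{**}$ is uniformly $o(t)$ as $t\to0$ \cite[Lemma 2]{lrp}. A quadratic bound had been expected, but Liu \cite[Theorem 2.1]{liu} showed that no rate better than $o(t)$ holds in general.

To rule out a rate $t\phi(t)$, Liu enlarges $\phi$ to a continuous, strictly increasing function and inverts it. He then chooses a smooth even function $\psi$ that is positive away from $0$ and is $O(x\phi^{-1}(x))$ as $x\searrow0$, and integrates it twice. Finally he regularizes a one-dimensional perturbation of the resulting profile, and passes to the disk by rotating the profile. The existence of $\psi$ and the smoothness of the rotated function at the origin are left to the reader.

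We keep Liu's geometric idea, which is to add a pyramid to a very flat radial function and compare the apex with two opposite points. The simplification is the formula for $u$ in \eqref{example}. It uses $\phi$ as given, even if $\phi$ has jumps or intervals of constancy, so the inverse function, the auxiliary function $\psi$ and the one-dimensional problem are no longer needed. Smoothness and the required flatness can both be read off from the formula. Superposing smooth convex functions that vanish on convex sets is a familiar device, used for instance by Azagra and Ferrera \cite{af} to prescribe the zero set of a smooth convex function. Here we index the superposition by the variable of $\phi$, which prescribes the rate of vanishing. No result of the cited papers is used below.

\section{Main Result}

As usual, $\phi(t)\searrow0$ as $t\searrow0$ means that $\phi$ is nondecreasing and tends to $0$ at $0$. Remark \ref{rem} covers mere convergence.

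\begin{theorem}[Liu]\label{main}
Let $\Omega\subset\R^2$ be the open unit disk and let $\delta>0$. Suppose that $\phi:[0,\delta]\to\R$ is positive on $(0,\delta]$, that $\phi(0)=0$, and that $\phi(t)\searrow0$ as $t\searrow0$. Then there are a smooth, strictly convex function $u$ on $\overline\Omega$ and a Lipschitz function $h$ with compact support in $\Omega$, convex in a neighborhood of almost every point of $\Omega$, such that $u_t=u+th$ satisfies
\[
\liminf_{t\searrow0}\frac{u_t(0)-(u_t)^{**}(0)}{t\phi(t)}>0.
\]
\end{theorem}

\begin{proof}
Let $\theta(r)=re^{-1/r}$ for $r>0$ and $\theta(r)=0$ for $r\le0$. This function is smooth on $\R$, and for $r>0$ we have $\theta(r)\le r$, $\theta'(r)=(1+1/r)e^{-1/r}>0$ and $\theta''(r)=r^{-3}e^{-1/r}>0$. Put
\begin{equation}\label{example}
u(x)=\int_0^\delta\theta\bigl(|x|^2-\phi(s)\bigr)\,ds,
\qquad
h(x)=\max\bigl\{0,\tfrac12-|x_1|-|x_2|\bigr\}.
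\end{equation}
The function $h$ is Lipschitz, has compact support in $\Omega$, and is locally affine off finitely many segments. Since $\phi$ is bounded and measurable, $u$ is smooth on $\R^2$ by differentiation under the integral sign. As a function of $r=|x|^2$, the integral is convex, and its derivative is positive for $r>0$ because $\phi(s)<r$ for all small $s$. Thus $u$ is a convex, strictly increasing function of the strictly convex function $|x|^2$, and so is strictly convex.

Take $t\in(0,\delta]$ with $\phi(t)\le\frac14$, and let $p=(\sqrt{\phi(t)},0)$. At $x=\pm p$ the integrand is $\theta(\phi(t)-\phi(s))$, which vanishes for $s\ge t$ and is at most $\phi(t)$ for $s<t$. Hence $u(\pm p)\le t\phi(t)$. Since $(u_t)^{**}$ is a convex minorant of $u_t$,
\[
(u_t)^{**}(0)\le\frac{u_t(p)+u_t(-p)}{2}\le t\phi(t)+\frac t2-t\sqrt{\phi(t)}.
\]
But $u_t(0)=t/2$, so
\[
\frac{u_t(0)-(u_t)^{**}(0)}{t\phi(t)}\ge\frac1{\sqrt{\phi(t)}}-1\longrightarrow+\infty\qquad(t\searrow0).\qedhere
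\]
\end{proof}

\begin{remark}\label{rem}
If $\phi$ tends to $0$ without being monotone, decrease $\delta$ so that $\phi$ is bounded, and use $\sup_{0\le s\le t}\phi(s)$ in place of $\phi(t)$. This function satisfies the hypotheses of Theorem \ref{main} and dominates $\phi$, so the conclusion holds for $\phi$ as well.
\end{remark}

\end{document}
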